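\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\md}{\mathrm{d}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\drift}{\operatorname{drift}}
\newcommand{\bmo}{\mathrm{BMO}}
\newcommand{\ve}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Exact Time-Consistent Equilibria for the Utility-Variance Criterion on Log Returns in Correlated Factor Markets with Bounded Coefficients}
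\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the portfolio problem of Cao, Liang, Wang and Yu, in which the expected exponential utility of the log return is penalized by its variance. In their factor model, exact equilibria were known when the stock--factor correlation $\rho$ is zero or the portfolio is confined to a bounded set. Otherwise only an approximate equilibrium with error $O(\rho^2)$ was available. We assume bounded market coefficients and uniformly nondegenerate stock volatility. We prove that an exact equilibrium exists, is bounded, and is unique among all admissible strategies, for every correlation, horizon, number of assets and closed convex trading constraint, including no constraint. The coefficients may be measurable functions of a uniformly elliptic Lipschitz diffusion with bounded volatility, or Lipschitz functionals of the path of a possibly degenerate one. For coefficients that are only progressively measurable, with values in a compact convex set, we prove that a generic market has exactly one strategy satisfying the equilibrium condition at almost every date. An example with two equilibria shows that uniqueness does not hold in every such market.
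\end{abstract}

\section{Introduction}

Portfolio choice is usually based either on the mean and variance of the outcome \citep{Mar} or on its expected utility \citep{Mer}. Criteria that combine a utility with a measure of dispersion, as in \cite{WYZ}, let the investor control both. For log returns, whose mean-variance theory is developed in \cite{DJKX}, \cite{CLWY} propose the objective
\begin{equation}\label{J}
J(t,\pi)=-\frac1\zeta\,\E_t\big[e^{-\zeta(R^\pi_T-R^\pi_t)}\big]-\frac{\gamma_t}{2}\Var_t\big(R^\pi_T-R^\pi_t\big),
\end{equation}
where $R^\pi$ is the logarithm of wealth. This objective is time-inconsistent. Following \cite{Str}, \cite{EL} and \cite{HJZ}, one looks for an equilibrium, that is, a strategy from which the investor never gains, to first order, by a brief deviation.

\cite{CLWY} show that an equilibrium solves a coupled pair of quadratic backward stochastic differential equations (BSDEs). In a one-factor model they solve this system if the correlation $\rho$ vanishes (their Theorem 4.4) or the portfolio lies in a bounded convex set (their Theorem 4.11). For $\rho\ne0$ without constraints they leave existence open. Under further smoothness assumptions they construct instead an approximate equilibrium with error $O(\rho^2)$ (their Theorem 5.6). Their Appendix C identifies an obstruction: the system violates the a priori boundedness condition of \cite{XZ}. They do not prove uniqueness of the equilibrium.

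We solve the open case. Throughout, the market coefficients are bounded and the stock volatility is uniformly nondegenerate. There may be several stocks and factors, and the constraint set is any nonempty closed convex set. Our main result, Theorem \ref{main}, gives an exact equilibrium that is bounded, unique among all admissible strategies, and stable under changes of the market. It requires one of two regularity conditions. The first covers measurable functions of a uniformly elliptic Lipschitz diffusion, and hence the factor model of \cite{CLWY} for every $\rho\in[-1,1]$. The second covers Lipschitz path-dependent coefficients and needs no ellipticity of the factor. No parameter has to be small. Without these conditions we prove generic existence and uniqueness, for coefficients in a compact convex set and with the equilibrium condition imposed at almost every date (Theorem \ref{generic}). We also exhibit a market with two equilibria (Theorem \ref{two}).

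The proof uses two properties of the criterion. Let $A_t=\E_t[e^{-\zeta(R_T-R_t)}]$ and $L_t=\E_t[R_T-R_t]$. First, Jensen's inequality gives $Ae^{\zeta L}\ge1$, and on this region the nonlinear quantity $A+ke^{\zeta L}$ obeys a maximum principle for a suitable $k$. This replaces the missing boundedness condition. Second, the equilibrium portfolio depends on the two volatilities only through the volatility of $A-\gamma L$. In the variables $(A-\gamma L,L)$ the system therefore has the structure of \cite{BF}. We turn this structure into a stability estimate, and then continue the solution backward in time.

Quadratic BSDE systems can fail to have solutions \citep{FR}. Known sufficient conditions include small data \citep{Tev}, Markovian data with a Lyapunov function \citep{XZ}, triangular or nearly triangular generators \citep{JZ,FHT}, and weak interaction \citep{HSZ}. \cite{LXY} meet a different two-dimensional system for weighted utility. For a family of generators arising from a two-player game, \cite{Wang} proves existence for all bounded terminal values, generic uniqueness, and nonuniqueness. His paper is the closest precedent for Section \ref{sec5}, but his generators do not include ours.

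Several of our tools are borrowed. The Lyapunov function in Lemma \ref{stab} is the construction of \cite{BF} and \cite{XZ}, applied to the difference of two solutions. The local contraction is that of \cite{Tev}. Resampling Brownian increments is the decoupling method of \cite{GY}. Passing from locally small BMO norms to bounded integrands follows the strategy of \cite{HR} and \cite{JZ}. Selecting a scale that carries little energy is a classical device in elliptic regularity; see \cite{GG}. The category argument is in the spirit of \cite{BMO}.

Section \ref{sec2} sets up the problem. Section \ref{sec3} identifies equilibria with bounded solutions of a BSDE system, and Section \ref{sec4} solves that system. Section \ref{sec5} treats measurable coefficients, and Section \ref{sec6} concludes. The appendices contain standard inequalities and three technical proofs.

\medskip\noindent\textbf{Notations}: $B$ is a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\mathcal F_t)$. Processes are progressively measurable. Strategies and integrands that agree $\md t\otimes\md\PP$-a.e.\ are identified.
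\begin{itemize}
\item $\E_t=\E[\,\cdot\,|\mathcal F_t]$ and $\Var_t(\xi)=\E_t|\xi-\E_t\xi|^2$, also for vectors $\xi$.
\item $H_\bmo$ consists of the processes $z$ with $\|z\|_\bmo^2:=\sup_t\|\E_t\int_t^T|z_s|^2\md s\|_\infty<\infty$.
\item $\jb z=(1+|z|^2)^{1/2}$, and $\mathcal P_S$ is the projection onto a closed convex set $S$.
\item $\drift(X)$ and $Z^X$ are the coefficients of $\md t$ and $\md B$ in an It\^o process $X$.
\end{itemize}

\section{Problem Formulation}\label{sec2}

The market has a bond with interest rate $r$ and $n$ stocks with $\md S^i_t=S^i_t(\mu^i_t\,\md t+\sigma^i_t\,\md B_t)$. We call $c=(r,\mu,\sigma)$ the coefficient process. The following assumption is always in force.

\begin{assumption}\label{ass}
The process $c$ takes values in a compact set $\mathcal Q\subset\mR\times\mR^n\times\mR^{n\times d}$ on which $\sigma\sigma^\top$ is invertible. The constraint set $K\subset\mR^n$ is nonempty, closed and convex. Moreover, $\zeta>0$, and $\gamma:[0,T]\to(0,\infty)$ is deterministic and of class $C^1$.
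\end{assumption}

Constants $C$ may change from line to line. A constant is \emph{structural} if it depends only on $\mathcal Q,K,\zeta,\gamma$ and $T$.

Let $\theta=\sigma^\top(\sigma\sigma^\top)^{-1}(\mu-r\mathbf 1)$. For a vector $\pi$ of wealth proportions put $u=\sigma^\top\pi$. The log wealth $R=R^\pi$, normalized by $R_0=0$, satisfies
\[
\md R_t=a_t(u_t)\,\md t+u_t\cdot\md B_t,\qquad a_t(u)=r_t+\theta_t\cdot u-\tfrac12|u|^2 .
\]
The objective is \eqref{J}.

\begin{definition}
The set $\Pi$ of admissible strategies consists of the $K$-valued $\pi\in H_\bmo$ such that $\E[e^{-p\zeta R_T}]<\infty$ for some $p>1$.
\end{definition}

A \emph{deviation} from $\pi\in\Pi$ at time $t$ is a bounded process $\eta$ on $[t,T]$ such that $\pi+\eta$ is $K$-valued. We put $\pi^{t,\ve,\eta}=\pi+\eta1_{[t,t+\ve)}$. This strategy is admissible by Lemma \ref{expand}.

\begin{definition}
A strategy $\pi\in\Pi$ is in equilibrium at $t$ if, for every deviation $\eta$ at $t$ and along every sequence $\ve\downarrow0$,
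\[
\limsup_{\ve\downarrow0}\frac{J(t,\pi^{t,\ve,\eta})-J(t,\pi)}{\ve}\le0\quad a.s.
\]
It is an \emph{equilibrium} if this holds for every $t\in[0,T)$, and an \emph{a.e.\ equilibrium} if it holds for Lebesgue-almost every $t$.
\end{definition}

\begin{remark}\label{compare}
The class $\Pi$ is that of \cite{CLWY}. Their deviations add a bounded $\mathcal F_t$-measurable variable when $K=\mR$, and replace $\pi$ by such a variable when $K$ is bounded. Both are deviations in our sense. Our necessary condition can also be proved with these deviations alone (Step 1 below). Thus both our existence and our uniqueness statements hold under their definitions.
\end{remark}

\section{A Necessary and Sufficient Condition for Time-Consistent Equilibria}\label{sec3}

For $\pi\in\Pi$ let $A_t=\E_t[e^{-\zeta(R_T-R_t)}]$ and $L_t=\E_t[R_T-R_t]$. The processes $M=e^{-\zeta R}A$ and $R+L$ are martingales, so
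\begin{equation}\label{sys}
\left\{\begin{aligned}
\md A&=\zeta\big[A\big(a(u)-\tfrac\zeta2|u|^2\big)+u\cdot Z^A\big]\md t+Z^A\cdot\md B,&&A_T=1,\\
\md L&=-a(u)\,\md t+Z^L\cdot\md B,&&L_T=0 .
\end{aligned}\right.
\end{equation}
By Lemma \ref{bmo}(ii), $L$ is bounded and $Z^L\in H_\bmo$. Jensen's inequality gives $Ae^{\zeta L}\ge1$. In the notation of \cite{CLWY}, $A=e^{-\zeta Y}$ and $L=\tilde Y$.

Put $m=(1+\zeta)A+\gamma$ and $\Lambda=A\theta+Z^A-\gamma Z^L-mu$. The first-order condition is
\begin{equation}\label{foc}
u=\mathcal P_{\sigma^\top K}\Big(\frac{A\theta+Z^A-\gamma Z^L}{m}\Big),\quad\text{equivalently}\quad\Lambda\cdot(v-u)\le0\ \text{ for all }v\in\sigma^\top K .
\end{equation}
A \emph{bounded solution on $[s,T]$} is a solution of \eqref{sys}--\eqref{foc} on that interval such that $A>0$, the processes $A$, $1/A$ and $L$ are bounded, and $Z^A,Z^L\in H_\bmo$. From now on we write
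\begin{equation}\label{YZ}
Y=(A-\gamma L,\;L),\qquad Z=(Z^A-\gamma Z^L,\;Z^L).
\end{equation}

\begin{theorem}\label{char}
Under Assumption \ref{ass} the following statements hold.
\begin{enumerate}
\item[(i)] The map $\pi\mapsto(A,L,Z^A,Z^L)$ is a bijection from the a.e.\ equilibria onto the bounded solutions on $[0,T]$.
\item[(ii)] For such a strategy, every $t$, every $\ve\in(0,T-t)$ and every deviation $\eta$ at $t$,
\begin{equation}\label{verif}
J(t,\pi^{t,\ve,\eta})-J(t,\pi)\le-\frac12\E_t\int_t^{t+\ve}m|\sigma^\top\eta|^2\md s+C\sqrt\ve\,\E_t\int_t^{t+\ve}\jb Z^2\md s,
\end{equation}
where $C$ depends only on the model, the solution and $\|\eta\|_\infty$.
\item[(iii)] There is a structural constant $N_0$ such that every bounded solution on any interval $[s,T]$ satisfies $1/N_0\le A\le N_0$ and $|L|\le N_0$.
\end{enumerate}
\end{theorem}

Admissibility alone does not bound $A$. That this bound follows from the equilibrium condition is what later gives uniqueness in all of $\Pi$.

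We need an expansion of the objective, in the manner of \cite{Ham} and \cite{CLWY}. Our version keeps a remainder caused by the drift of the perturbation. It is proved in Appendix \ref{appB}.

\begin{lemma}\label{expand}
Let $\pi\in\Pi$, let $\eta$ be a deviation at $t$, and put $\Delta=\sigma^\top\eta$, $\xi=R^{\pi^{t,\ve,\eta}}-R$ and
\[
\varphi=\Delta\cdot\big(A\theta+Z^A-(1+\zeta)Au\big)-\tfrac{1+\zeta}2A|\Delta|^2,\qquad
\psi=\Delta\cdot(u+Z^L)+\tfrac12|\Delta|^2 .
\]
For each $k>0$, $\E_\tau\sup_{s\ge\tau}e^{k|\xi_s-\xi_\tau|}$ is bounded uniformly in $t$, $\ve$ and the stopping time $\tau$. Moreover, $\pi^{t,\ve,\eta}\in\Pi$, the process $e^{-\zeta R}\varphi$ belongs to $L^q([t,T]\times\Omega)$ for some $q>1$, and
\[
\Big|J(t,\pi^{t,\ve,\eta})-J(t,\pi)-\E_t\!\int_t^{t+\ve}\!\!\big(e^{-\zeta(R_s-R_t+\xi_s)}\varphi_s-\gamma_t\psi_s\big)\md s\Big|
\le C\sqrt\ve\,\E_t\!\int_t^{t+\ve}\!\!(1+|u|^2+|Z^L|^2)\md s .
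\]
The constants depend on $\eta$ only through $\|\eta\|_\infty$.
\end{lemma}

Observe that
\begin{equation}\label{ham}
\varphi-\gamma\psi=\Lambda\cdot\Delta-\tfrac m2|\Delta|^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{char}]
Fix a point $\pi^0\in K$. Let $u^0=\sigma^\top\pi^0$, which is bounded, and let $R^0$ be the corresponding log wealth.

\emph{Step 1: an a.e.\ equilibrium satisfies \eqref{foc}.} Let $\eta$ be a deviation at time $0$. Its restriction to $[t,T]$ is a deviation at $t$. Almost every $t$ is a Lebesgue point of the $L^q(\PP)$-valued function $e^{-\zeta R}\varphi$ and of the $L^1(\PP)$-valued functions $\psi$ and $|u|^2+|Z^L|^2$. By Lemma \ref{expand}, $\sup_s|e^{-\zeta\xi_s}-1|\to0$ in every $L^k(\PP)$ as $\ve\downarrow0$. At such a $t$, the difference quotient of $J$ therefore converges in probability to $\varphi_t-\gamma_t\psi_t$. Hence \eqref{ham} is nonpositive almost everywhere.

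Apply this to $\eta=\mathcal P_K(\pi+y)-\pi$ for $y\in\mathbb Q^n$. If $K$ is bounded, one may instead use $\eta=y-\pi$ with $y$ in a countable dense subset of $K$. By density, $\Lambda\cdot(v-u)\le\frac m2|v-u|^2$ for all $v\in\sigma^\top K$. Letting $v$ approach $u$ along segments gives \eqref{foc}.

\emph{Step 2: \eqref{foc} makes $A$ bounded.} Fix $t$, and for $s\ge t$ set
\[
\bar M_s=e^{-\zeta(R_s-R_t)}A_s,\qquad V_s=e^{(R^0_s-R^0_t)-(R_s-R_t)} .
\]
Then $\md\bar M=\bar M(Z^A/A-\zeta u)\cdot\md B$ and $\md V=V(u^0-u)\cdot((\theta-u)\md s+\md B)$. By \eqref{foc},
\[
\drift(\bar MV)=\frac{\bar MV}{A}(u^0-u)\cdot\big(\Lambda+\gamma(u+Z^L)\big)\le\bar MV\,\frac gA,\qquad g:=\gamma|u^0-u|\,|u+Z^L| .
\]
Since $u,Z^L\in H_\bmo$, there is $\kappa$ with $\E_s\int_s^Tg\,\md v\le\kappa$ for all $s$. Let $A^*=1+4\zeta\kappa$, let $\tau\le T$ be the first time $s\ge t$ with $A_s\le A^*$, and let $\Gamma=\int_t^\tau g/A\,\md s$. Lemma \ref{bmo}(i) gives $\E_te^{2\zeta\Gamma}\le2$. A nonnegative local supermartingale is a supermartingale, so $\E_t[\bar M_\tau V_\tau e^{-\Gamma}]\le A_t$. H\"older's inequality now yields
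\[
A_t=\E_t\bar M_\tau\le A_t^{\frac\zeta{1+\zeta}}\Big(\E_t\big[\bar M_\tau V_\tau^{-\zeta}e^{\zeta\Gamma}\big]\Big)^{\frac1{1+\zeta}} .
\]
Here $\bar M_\tau V_\tau^{-\zeta}\le A^*e^{-\zeta(R^0_\tau-R^0_t)}$. Thus $A_t\le A^*\big(2\,\E_te^{-2\zeta(R^0_\tau-R^0_t)}\big)^{1/2}\le C$, uniformly in $t$. Also $1/A\le e^{\zeta L}$ is bounded. So every a.e.\ equilibrium gives a bounded solution.

\emph{Step 3: the converse, and (ii).} Take a bounded solution on $[0,T]$ and put $\pi=(\sigma\sigma^\top)^{-1}\sigma u$. This process is $K$-valued and $|\pi|\le C\jb Z$. The process $M/M_0$ is the stochastic exponential of $\int(Z^A/A-\zeta u)\cdot\md B$. By Lemma \ref{bmo}(iii), $\pi\in\Pi$, and $A$ and $L$ are the conditional expectations associated with $\pi$. Since \eqref{foc} determines $\pi$ from the solution, it remains to prove \eqref{verif} and the equilibrium property.

Write $\mathsf e=\E_t\int_t^{t+\ve}\jb Z^2\md s$ and $D_s=R_s-R_t+\xi_s$. We have $|\varphi|+|\psi|\le C\jb Z$ and $|\gamma_s-\gamma_t|\le C\ve$. By \eqref{foc}, \eqref{ham} and Lemma \ref{expand}, inequality \eqref{verif} follows from
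\begin{equation}\label{rem}
\E_t\int_t^{t+\ve}|e^{-\zeta D_s}-1|\jb{Z_s}\,\md s\le C\sqrt\ve\,\mathsf e .
\end{equation}
Doob's inequality and Lemma \ref{bmo}(i) give $\E_t\sup_{t\le s\le t+\ve}|D_s|^2\le C\mathsf e$. Let $\tau$ be the first time at which $|D|=1$, capped at $t+\ve$. On $[t,\tau]$ we have $|e^{-\zeta D}-1|\le C|D|$, so by Cauchy--Schwarz this interval contributes at most $C\sqrt\ve\,\mathsf e$.

For $s\ge\tau$ we have $e^{-\zeta D_s}\le C(M_s/M_\tau)e^{\zeta|\xi_s-\xi_\tau|}$. H\"older's inequality and Lemmas \ref{expand} and \ref{bmo} then give
\[
\E_\tau\int_\tau^{t+\ve}(1+e^{-\zeta D_s})\jb{Z_s}\,\md s\le C\sqrt\ve\,1_{\{\tau<t+\ve\}} .
\]
As $\PP(\tau<t+\ve\,|\,\mathcal F_t)\le C\mathsf e$, this proves \eqref{rem}.

By \eqref{verif}, $\pi$ is in equilibrium at every $t$ at which $\mathsf e/\ve$ stays a.s.\ bounded as $\ve\downarrow0$. We show that this holds for almost every $t$. Extend processes by zero after $T$. The operator $(\mathsf S_hg)_t=\E_tg_{t+h}$ is a positive contraction of both $L^1$ and $L^\infty$ over the progressive $\sigma$-field. Apply the maximal ergodic inequality \citep[Section VIII.6]{DS} to $\mathsf S_h$ and the process $h^{-1}\E_t\int_t^{t+h}\jb Z^2\md s$. It gives
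\[
(\md t\otimes\PP)\Big(\sup_{j\ge1}\frac1{jh}\E_t\int_t^{t+jh}\jb Z^2\md s>\lambda\Big)\le\frac1\lambda\E\int_0^T\jb Z^2\md s .
\]
Let $h=2^{-k}\downarrow0$ and then $\lambda\uparrow\infty$. Since $\mathsf e$ is increasing in $\ve$, the claim follows.

\emph{Step 4: proof of (iii).} As in Step 3, $A$ and $L$ are conditional expectations on $[s,T]$. Hence $F:=e^{\zeta L}\ge1/A\ge1/m$. Using $\Lambda\cdot u\ge\Lambda\cdot u^0$ and $(1+\zeta)A\le m$, we obtain
\begin{align*}
\zeta^{-1}\drift(A)&=Ar+\Lambda\cdot u+\gamma u\cdot Z^L+\big(m-\tfrac{1+\zeta}2A\big)|u|^2\\
&\ge Ar+u^0\cdot(A\theta+Z^A)+\gamma(u-u^0)\cdot Z^L+\tfrac m2|u-u^0|^2-\tfrac m2|u^0|^2\\
&\ge u^0\cdot Z^A-C(1+A)-\tfrac{\gamma^2}2F|Z^L|^2 .
\end{align*}
Since $a(u)\le r+|\theta|^2/2$ and $Z^F=\zeta FZ^L$, we also have
\[
\zeta^{-1}\drift(F)=F\big(\tfrac\zeta2|Z^L|^2-a(u)\big)\ge u^0\cdot Z^F+\tfrac\zeta4F|Z^L|^2-CF .
\]
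Let $k=2\max\gamma^2/\zeta$ and $\Phi=A+kF$. Then $\Phi\ge2\sqrt k$, and therefore
\[
\drift(\Phi)\ge\zeta u^0\cdot Z^\Phi-C\Phi
\]
with $C$ structural. Under the measure for which $B+\zeta\int u^0\md t$ is a Brownian motion, the bounded process $e^{Ct}\Phi_t$ is a submartingale. Thus $\Phi\le(1+k)e^{CT}$. This bounds $A$ and $e^{\zeta L}$ from above, and $Ae^{\zeta L}\ge1$ then bounds both away from zero.
\end{proof}

\section{Study of the BSDE System in Factor and Path-Dependent Models}\label{sec4}

We solve the system under either of two conditions. Each limits how much the noise in a short time interval can reveal about the later market.

\begin{description}
\item[(F)] There is a continuous adapted Euclidean-valued process $X$ such that $c_t=\mathbf c(t,X_t)$ for a Borel function $\mathbf c$. For each $s$, $(X_v)_{v\ge s}$ is a measurable function of $X_s$ and $(B_v-B_s)_{v\ge s}$. There is $C_0$ such that, for all bounded Borel $g$,
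\[
\Var_t\big(\E_{t'}g(X_s)\big)\le C_0\|g\|_\infty^2\,\frac{t'-t}{s-t},\qquad 0\le t<t'\le s\le T .
\]
\item[(P)] Regard $c$ as a functional of $B$. For $t<t'$, form $\hat B$ by replacing the increments of $B$ on $[t,t']$ with those of an independent Brownian motion. There is $C_0$ such that
\[
\E\Big[\operatorname*{ess\,sup}_{v\in[t',T]}|c_v(B)-c_v(\hat B)|^4\,\Big|\,\mathcal F_t\Big]\le C_0(t'-t)^2,\qquad 0\le t<t'\le T .
\]
\end{description}

The following sufficient conditions are verified in Appendix \ref{appB}.

\begin{proposition}\label{examples}
Let $\md X=b\,\md t+\nu\,\md B$, where $X_0$ is deterministic and $b(\cdot,0)$ and $\nu$ are bounded.
\begin{enumerate}
\item[(i)] Suppose that $b$ and $\nu$ are Borel functions of $(t,X_t)$, Lipschitz in space uniformly in time, and that $\nu\nu^\top$ is uniformly positive definite. Then (F) holds for every Borel function $\mathbf c$.
\item[(ii)] Suppose that $b$, $\nu$ and $c$ are nonanticipative functionals of the path of $X$, Lipschitz for the supremum norm uniformly in time. Then (P) holds.
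\end{enumerate}
\end{proposition}

\begin{theorem}\label{main}
Let Assumption \ref{ass} and either (F) or (P) hold.
\begin{enumerate}
\item[(i)] There is a bounded equilibrium $\hat\pi$, and it is the only a.e.\ equilibrium in $\Pi$. Under (F), $\hat\pi_t$ is a function of $X_t$ for almost every $t$.
\item[(ii)] For every $t$, every $\ve\in(0,T-t)$ and every deviation $\eta$ at $t$,
\[
J(t,\hat\pi^{t,\ve,\eta})-J(t,\hat\pi)\le-C^{-1}\E_t\int_t^{t+\ve}|\eta_s|^2\md s+C\ve^{3/2},
\]
where $C$ depends only on the model and $\|\eta\|_\infty$.
\item[(iii)] There is $C$ such that, for every $\mathcal Q$-valued coefficient process $c'$ and every a.e.\ equilibrium $\pi'$ for $c'$,
\[
\E\int_0^T|\pi'-\hat\pi|^2\md t\le C\,\E\int_0^T|c'-c|^2\md t .
\]
The process $c'$ need not satisfy (F) or (P).
\end{enumerate}
\end{theorem}

\begin{corollary}
Consider the factor model of \cite{CLWY} under their Assumptions 4.1 and 4.2, with $\gamma>0$ constant or $C^1$. For every $\rho\in[-1,1]$, $\zeta>0$ and $T>0$ it has exactly one equilibrium, both without constraints and under their bounded convex constraint.
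\end{corollary}

\begin{proof}
Their factor is a scalar diffusion with bounded Lipschitz coefficients and volatility bounded away from zero. Their $r$, $\mu$, stock volatility $\sigma_0$ and $1/\sigma_0$ are bounded Borel functions of $(t,X_t)$. Drive the factor by $B^1$. Take $\sigma=\sigma_0\,(\rho,\sqrt{1-\rho^2})$ if $|\rho|<1$, and $d=1$, $\sigma=\rho\sigma_0$ otherwise. Now apply Proposition \ref{examples}(i), Theorem \ref{main} and Remark \ref{compare}.
\end{proof}

\subsection{Energy and stability estimates}

This subsection uses neither (F) nor (P). In the variables \eqref{YZ} the system reads
\begin{equation}\label{bsde}
\md Y=f(t,c_t,Y,Z)\,\md t+Z\,\md B,\qquad Y_T=(1,0).
\end{equation}
Here, with $A=y^1+\gamma_ty^2$ and $u=\mathcal P_{\sigma^\top K}((A\theta+z^1)/m)$,
\[
f^1=\zeta A\big(a(u)-\tfrac\zeta2|u|^2\big)+\zeta u\cdot(z^1+\gamma_tz^2)+\gamma_ta(u)-\dot\gamma_ty^2,\qquad f^2=-a(u).
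\]
The point of these variables is that $u$ does not involve $z^2$, while every quadratic term of $f$ contains a factor $u$. Define the convex sets
\[
\mathcal D^N_t=\{y:1/N\le y^1+\gamma_ty^2\le N,\ |y^2|\le N\}.
\]
We write $\delta z=z'-z$, and similarly for other variables.

\begin{lemma}\label{gen}
For $c,c'\in\mathcal Q$, $y,y'\in\mathcal D_t^N$ and all $z,z'$, we have $|f(t,c,y,0)|\le C_N$ and
\begin{align}
|\delta u|&\le C_N\big(|\delta z^1|+\jb z(|\delta c|+|\delta y|)\big),\label{du}\\
|\delta f|&\le C_N\big(\jb z^2(|\delta c|+|\delta y|)+\jb z|\delta z|+|\delta z^1|\,|\delta z|\big),\label{df}
\end{align}
where $C_N$ depends only on $N$ and structural constants.
\end{lemma}

The proof is in Appendix \ref{appB}. Taking $z=0$ as the reference point gives
\begin{equation}\label{growth}
|f(t,c,y,z)|\le C_N(1+|z|+|z^1||z|)\le C\jb z^2 .
\end{equation}

\begin{lemma}\label{stab}
Let $(Y,Z)$ solve \eqref{bsde} on $[s,T]$, with $Y_t\in\mathcal D^N_t$ and $\int_s^T|Z|^2\md t<\infty$ a.s. The constants below depend only on $N$ and structural constants.
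\begin{enumerate}
\item[(i)] For $s\le t\le t'\le T$,
\begin{equation}\label{energy}
\E_t\int_t^{t'}\jb Z^2\md v\le C\big(\Var_t(Y_{t'})+t'-t\big).
\end{equation}
In particular, $(Y,Z)$ is a bounded solution.
\item[(ii)] Let $(Y',Z')$ be a second such solution, for a coefficient process $c'$. There is $C_1$ such that, with $\Gamma_{t,v}=\exp(C_1\int_t^v\jb Z^2)$, we have
\begin{equation}\label{ws}
|\delta Y_t|^2+\E_t\int_t^T|\delta Z|^2\md v\le2\,\E_t\int_t^T|\delta c_v|^2\,\md_v\Gamma_{t,v},\qquad s\le t\le T,
\end{equation}
provided that $\Gamma_{s,T}$ is integrable. This remains true in any filtration in which $B-B_s$ is a Brownian motion and all these processes are adapted.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D$ be the diameter of $\bigcup_t\mathcal D^N_t$. Choose $\alpha_2>0$ with $\alpha_2^2/2\ge1+C_N^2/2+2C_N\alpha_2$, and put $\alpha_1=\frac12\alpha_2^2\cosh(\alpha_2D)$. For $|x|\le D$ define
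\[
g(x)=\alpha_1x_1^2+\cosh(\alpha_2x_2)-1,\qquad\Psi=e^g-1 .
\]
Then $|x|^2\le\Psi\le C|x|^2$ and $|\nabla\Psi|\le C|x|$. Subscripts on $g$ and $\Psi$ denote derivatives. For $w=(w^1,w^2)\in\mR^d\times\mR^d$ let $\bar w=g_1w^1+g_2w^2$. We have
\begin{align*}
\tfrac12\textstyle\sum_{i,j}\Psi_{ij}\,w^i\cdot w^j&=e^g\big(\alpha_1|w^1|^2+\tfrac12g_{22}|w^2|^2+\tfrac12|\bar w|^2\big),\\
C_N|\nabla\Psi||w^1||w|&\le C_Ne^g(|\bar w|+2|g_2||w|)|w|\le e^g\big(\tfrac12|\bar w|^2+(\tfrac12C_N^2+2C_N|g_2|)|w|^2\big).
\end{align*}
Since $\alpha_1\ge g_{22}/2\ge1+C_N^2/2+2C_N|g_2|$, it follows that
\begin{equation}\label{lyap}
\tfrac12\textstyle\sum_{i,j}\Psi_{ij}\,w^i\cdot w^j-C_N|\nabla\Psi||w^1||w|\ge|w|^2 .
\end{equation}

For (i), apply It\^o's formula to $\Psi(Y_v-\E_tY_{t'})$ on $[t,t']$. By \eqref{growth} and \eqref{lyap}, its drift is at least $|Z|^2/2-C$. Localization and the bounds on $\Psi$ give \eqref{energy}.

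For (ii), \eqref{df}, \eqref{lyap} and Young's inequality give
\[
\drift\big(\Psi(\delta Y)\big)\ge\tfrac12|\delta Z|^2-C_1\jb Z^2\big(\Psi(\delta Y)+|\delta c|^2\big).
\]
Apply It\^o's formula to $\Gamma_{t,v}\Psi(\delta Y_v)$ and localize. This process is dominated by $C\Gamma_{s,T}$ and vanishes at $T$, which yields \eqref{ws}.
\end{proof}

The integrability condition in (ii) concerns only the first solution. Hence a solution with bounded $Z$ is unique among all bounded solutions.

\subsection{Existence and uniqueness of the time-consistent equilibrium}

By Theorem \ref{char}(iii), Lemma \ref{stab} applies to every bounded solution with $N=N_0$, so its constants are structural. For a bounded solution on $[s,T]$ put
\[
\beta(h)=\sup_{t\in[s,T]}\Big\|\E_t\int_t^{(t+h)\wedge T}\jb Z^2\md v\Big\|_\infty,\qquad h>0 .
\]
By \eqref{energy}, $\beta$ is bounded by a structural constant.

\begin{lemma}\label{epsreg}
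Assume (F) or (P). There is $\ve_0>0$, depending only on $C_0$ and structural constants, with the following property. If a bounded solution on $[s,T]$ satisfies $\beta(h_0)\le\ve_0$ for some $h_0\in(0,T]$, then $Z$ is bounded, and there is $C$ such that
\begin{equation}\label{insens}
\Var_t(\E_{t'}Y_{s'})\le C(t'-t)\qquad\text{for }s'\in[s,T]\text{ and }0\le t\le t'\le s' .
\end{equation}
Under (F), moreover, $Y_{s'}$ is a function of $X_{s'}$ for each $s'\in[s,T]$.
\end{lemma}

\begin{proof}
The bound on $Z$ follows from \eqref{insens}. Indeed, its case $t'=s'$ and \eqref{energy} give $\beta(h)\le Ch$, and so $\jb Z^2\le C$ almost everywhere by Lebesgue differentiation.

Require $4C_1\ve_0\le1$. Applying Lemma \ref{bmo}(i) on successive intervals of length $h_0$ gives $\E_{s'}\Gamma_{s',T}^2\le2^{1+T/h_0}$. Thus \eqref{ws} is available.

\emph{Case (P).} Let $\hat B$ be as in (P). After $s'$ it has the same increments as $B$. In the joint filtration, $(Y,Z)(\hat B)$ therefore solves \eqref{bsde} on $[s',T]$ with coefficients $c(\hat B)$. By \eqref{ws}, Cauchy--Schwarz and (P),
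\[
\E\big[|Y_{s'}(B)-Y_{s'}(\hat B)|^2\,\big|\,\mathcal F_t\big]\le C(t'-t).
\]
Conditioning this difference on both paths up to $t'$ produces two copies of $\E_{t'}Y_{s'}$. They are independent and identically distributed given $\mathcal F_t$. Jensen's inequality gives \eqref{insens}.

\emph{Case (F).} Let $\hat B$ on $[0,s']$ be a conditionally independent copy of $B$ given $X_{s'}$, and continue it with the increments of $B$. Then $c(\hat B)=c(B)$ on $[s',T]$, so \eqref{ws} gives $Y_{s'}(\hat B)=Y_{s'}(B)$. These two variables are conditionally independent given $X_{s'}$. Hence $Y_{s'}$ is a function of $X_{s'}$.

Let $t<t'\le s'$, and put $\ell=s'-t$, $t_k=(t+2^k\ell)\wedge T$ and $g_k=Y_{t_k}-\E_{t_k}Y_{t_{k+1}}$. Each $g_k$ is a function of $X_{t_k}$ and vanishes if $t_k=T$. By \eqref{growth}, $|g_k|\le C\beta(2^k\ell)$. Since $\E_{t'}Y_{s'}=Y_T+\sum_k\E_{t'}g_k$, condition (F) gives
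\begin{equation}\label{dyadic}
\Var_t(\E_{t'}Y_{s'})^{1/2}\le C\sqrt{t'-t}\,\sum_{k\ge0}\frac{\beta(2^k\ell)}{\sqrt{2^k\ell}} .
\end{equation}
Take $t'=s'=t+h$ and use \eqref{energy}. If $t+h>T$, use $\Var_t(Y_T)=0$ instead. We get
\[
\sqrt{\beta(h)}\le C_2\Big(\sqrt h+\sum_{k\ge0}2^{-k/2}\beta(2^kh)\Big),
\]
where $C_2$ depends only on $C_0$ and structural constants.

For $\iota>0$ let $\Theta=\sup_{0<h\le T}\sqrt{\beta(h)}/(h+\iota)^{1/3}$, which is finite. Since $\sum_k2^{-k/6}<10$, the terms of the sum with $2^kh\le h_0$ contribute at most $10\sqrt{\ve_0}\,\Theta(h+\iota)^{1/3}$. The others contribute at most $C\sqrt{h/h_0}$. Require also $20C_2\sqrt{\ve_0}\le1$. Then $\Theta\le\Theta/2+C$ with $C$ independent of $\iota$. Hence $\beta(h)\le C(h\wedge1)^{2/3}$. The sum in \eqref{dyadic} is now bounded uniformly in $\ell$, which proves \eqref{insens}.
\end{proof}

\begin{proposition}\label{exist}
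Under (F) or (P), there is a bounded solution on $[0,T]$ with $Z$ bounded.
\end{proposition}

\begin{proof}
Let $I$ be the set of $s$ for which such a solution exists on $[s,T]$. It is an interval containing $T$. By Lemma \ref{stab}(ii), the solutions for different $s\in I$ agree where they overlap. Lemma \ref{epsreg} applies to each of them.

\emph{Step 1: if $0<s\in I$, then $I$ contains a smaller time.} Let $\bar Y_t=\E_tY_s$, with integrand $\bar Z$. For small $\ve>0$ we work on $[s-\ve^4,s]$. There \eqref{insens} gives $\|\bar Z\|_\bmo\le C\ve^2$. Let $\mathcal B$ be the set of pairs $(y,z)$, with $y$ continuous, such that $\|y-\bar Y\|_\infty\le\ve$ and $\|z\|_\bmo\le\ve$. By convexity $\bar Y_t\in\mathcal D_s^{N_0}$, so $y_t\in\mathcal D_t^{2N_0}$ when $\ve$ is small.

Map $(y,z)$ to the process $Y_t=\E_t[Y_s-\int_t^sf(v,c_v,y_v,z_v)\md v]$ and its integrand $Z$. By \eqref{growth} and Lemma \ref{bmo}(ii),
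\[
\|Y-\bar Y\|_\infty+\|Z-\bar Z\|_\bmo\le C\ve^2 .
\]
By \eqref{df} and Cauchy--Schwarz, the map has Lipschitz constant at most $C\ve$ for the norm $\|y\|_\infty+\|z\|_\bmo$. For small $\ve$ it is thus a contraction of $\mathcal B$. Its fixed point extends the solution to $[s-\ve^4,T]$, and the extension has $\beta(h)\le\ve^2+Ch$. If $\ve^2<\ve_0$, Lemma \ref{epsreg} gives $s-\ve^4\in I$.

\emph{Step 2: $s_*=\inf I$ belongs to $I$.} By Step 1, $s_*<T$. On $(s_*,T]$ we have $Y_t\in\mathcal D_t^{N_0}$, and \eqref{energy} gives $\E\int_{s_*}^T\jb Z^2\md t<\infty$. Both integrals in \eqref{bsde} therefore converge at $s_*$, and we obtain a bounded solution on $[s_*,T]$.

Fix an integer $k$. Choose $s_1\in(s_*,T]$ with $s_1-s_*\le1/k$. Given $s_j$, apply \eqref{insens} to the solution on $[s_j,T]$ and choose $s_{j+1}\in(s_*,s_j)$ so close to $s_*$ that
\[
\Var_t(\E_{s_{j+1}}Y_{s_j})\le1/k\qquad\text{for all }t\in[s_*,s_{j+1}].
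\]
Let $t\in[s_*,s_{k+1}]$, and for $1\le j\le k$ put $e_j=\E_t\int_{s_{j+1}}^{s_j}\jb Z^2\md v$. The constants in the rest of this paragraph are structural. The variable $g_j=Y_{s_{j+1}}-\E_{s_{j+1}}Y_{s_j}$ satisfies $|g_j|\le C$ and $\E_t|g_j|\le Ce_j$. Therefore $\Var_t(Y_{s_{j+1}})\le2/k+Ce_j$, and \eqref{energy} gives
\[
\E_t\int_t^{s_{k+1}}\jb Z^2\md v\le\E_t\int_t^{s_{j+1}}\jb Z^2\md v\le C\Big(\frac1k+e_j\Big).
\]
Average over $j$. Since $\sum_je_j\le C$, the left side is at most $C/k$.

Choose $k$ with $C/k\le\ve_0/2$. On $[s_{k+1},T]$ the process $Z$ is bounded, so $\beta(h_0)\le\ve_0$ on $[s_*,T]$ for small $h_0$. Lemma \ref{epsreg} gives $s_*\in I$. Step 1 then forces $s_*=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\hat\pi$ be the strategy associated with the solution in Proposition \ref{exist}. It is bounded because $Z$ is. Inequality \eqref{verif} gives (ii), so $\hat\pi$ is in equilibrium at every $t$.

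Let $\pi'$ be as in (iii). By Theorem \ref{char} it comes from a bounded solution $(Y',Z')$. As $Z$ is bounded, \eqref{ws} gives
\begin{equation}\label{lip}
\E\int_0^T\big(|\delta Y|^2+|\delta Z|^2\big)\md t\le C\,\E\int_0^T|\delta c|^2\md t,
\end{equation}
with $C$ independent of $c'$ and $\pi'$. Together with \eqref{du} and $\pi=(\sigma\sigma^\top)^{-1}\sigma u$, this proves (iii). The case $c'=c$ is uniqueness.

Finally, $Z_t=\lim_{h\downarrow0}h^{-1}\E_t[Y_{t+h}(B_{t+h}-B_t)^\top]$ in $L^1(\PP)$ for almost every $t$. Under (F), Lemma \ref{epsreg} shows that these conditional expectations are functions of $X_t$. Hence so are $Z_t$ and $\hat\pi_t$.
\end{proof}

\section{Time-Consistent Equilibria under Measurable Coefficients}\label{sec5}

We now drop conditions (F) and (P).

\subsection{Existence and uniqueness in a generic market}

\begin{theorem}\label{generic}
Suppose that the set $\mathcal Q$ in Assumption \ref{ass} is convex. Let $\mathcal M$ be the complete metric space of all $\mathcal Q$-valued coefficient processes, with the distance of $L^2(\md t\otimes\PP)$. There is a dense $G_\delta$ subset of $\mathcal M$ on which the market has exactly one a.e.\ equilibrium.
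\end{theorem}

\begin{proof}
Processes $\sum_i1_{(t_i,t_{i+1}]}\,\mathcal P_{\mathcal Q}g_i(B_{t_1},\dots,B_{t_i})$ with Lipschitz $g_i$ are dense in $\mathcal M$. They satisfy (P), so the set $\mathcal M_0$ of markets satisfying (P) is dense.

By \eqref{lip}, each $c\in\mathcal M_0$ has an open neighbourhood $U_k(c)$ such that every bounded solution for every $c'\in U_k(c)$ is within $1/k$, in $L^2$, of the solution $(Y,Z)$ for $c$. By Baire's theorem, $\bigcap_k\bigcup_{c\in\mathcal M_0}U_k(c)$ is a dense $G_\delta$ set. Let $c'$ belong to it. Any two bounded solutions for $c'$ are within $2/k$ for every $k$, so they coincide.

For existence, take $c^j\in\mathcal M_0$ converging to $c'$. For each $k$ the sequence eventually lies in a single set $U_k(c)$. Its solutions $(Y^j,Z^j)$ are therefore Cauchy in $L^2$, with some limit $(Y,Z)$. By continuity, \eqref{growth} and Vitali's theorem, the generators converge in $L^1$. So $Y$ has a continuous version solving \eqref{bsde} for $c'$, with $Y_t\in\mathcal D_t^{N_0}$. Lemma \ref{stab}(i) and Theorem \ref{char}(i) complete the proof.
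\end{proof}

\subsection{A market with two equilibria}

In the next example the interest rate is reset at time $1$ according to the sign of a factor. The stock has no risk premium and is held only as a hedge. Assumption \ref{ass} allows this, although the sign condition $\mu>r>0$ of \cite{CLWY} does not.

\begin{theorem}\label{two}
Let $n=1$, $d=2$, $T=2$, $K=\mR$, $\gamma=1$, $\zeta=1/12$, $\rho=1/2$ and $\sigma=(\rho,\sqrt{1-\rho^2})$. There are constants $r_0>r_1>0$ such that the market with
\[
\mu_t=r_t=1_{\{t>1\}}\big(r_01_{\{B^1_1\le0\}}+r_11_{\{B^1_1>0\}}\big)
\]
has at least two equilibria.
\end{theorem}

We look for solutions that move along a fixed curve, a device also used in \citet[Example 2.3]{JZ} and \cite{Wang}. Put $\kappa=\zeta(1+\zeta)$. The curve will be the graph of a solution of
\begin{equation}\label{ode}
m^2y''=G+\rho y'(1-G),\qquad m=1+(1+\zeta)y,\qquad G=-\kappa y+2\zeta\rho my' .
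\end{equation}

\begin{lemma}\label{bvp}
For $\zeta=1/12$ and $\rho=1/2$ there is $\ell>0$ with the following property. For all sufficiently small $\alpha_0,\alpha_1>0$, equation \eqref{ode} has two distinct positive solutions on $[0,\ell]$ with $y(0)=\alpha_0$ and $y(\ell)=\alpha_1$.
\end{lemma}

\begin{proof}
In this proof $\pi$ is the usual numerical constant. Let $b=\rho(1+2\zeta)$. Up to cubic terms, \eqref{ode} reads
\[
y''-by'+\kappa y=Q(y):=-2(1+\zeta)yy''+3\rho\kappa yy'-2\zeta\rho^2(y')^2 .
\]
Here $\omega^2:=\kappa-b^2/4=3/576>0$. Put $\ell_0=\pi/\omega$ and $\phi(x)=e^{bx/2}\sin(\omega x)/\omega$.

Let $y(x;\alpha,\lambda)$ solve \eqref{ode} with $y(0)=\alpha$ and $y'(0)=\lambda$. For small data it exists on $[0,\ell_0]$ and depends smoothly on the data. Thus $y(\cdot\,;0,\lambda)=\lambda\phi+\lambda^2\chi+O(\lambda^3)$, where $\chi''-b\chi'+\kappa\chi=Q(\phi)$ and $\chi(0)=\chi'(0)=0$.

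Write $[g]=\int_0^{\ell_0}e^{-bx}g\,\md x$. Integration by parts and the equation $\phi''=b\phi'-\kappa\phi$ give
\[
[\phi^2\phi']=\tfrac b3[\phi^3],\qquad[\phi^2\phi'']=\big(\tfrac{b^2}3-\kappa\big)[\phi^3],\qquad[\phi(\phi')^2]=\tfrac\kappa2[\phi^3].
\]
By Green's identity and $b^2=\rho^2(1+4\kappa)$,
\[
-e^{-b\ell_0}\phi'(\ell_0)\chi(\ell_0)=[\phi\,Q(\phi)]=\tfrac{1+\zeta}3\big(6\kappa-\rho^2(2+5\kappa)\big)[\phi^3].
\]
Since $6\kappa-\rho^2(2+5\kappa)=-41/576$ and $\phi'(\ell_0)<0$, we obtain $\chi(\ell_0)<0$.

For $\alpha>0$, let $\vartheta$ be the continuous polar angle of the vector $(y'-by/2,\ \omega y)$, with $\vartheta(0)\in(0,\pi)$. Then $\vartheta'=\omega+O(\alpha+|\lambda|)$ on $[0,\ell_0]$. We make three choices in order.
\begin{enumerate}
\item Choose $\lambda_0>0$ so small that $y(\ell_0;0,\lambda_0)<0$, and that $0<\vartheta'<3\omega/2$ whenever $\alpha,|\lambda|\le\lambda_0$.
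\item Choose $\ell\in(0,\ell_0)$ with $y(\ell;0,\lambda_0)<0$.
\item Using $\phi(\ell)>0$, choose $\lambda_1\in(0,\lambda_0)$ so small that $y(\ell;0,-\lambda_1)<0<y(\ell;0,\lambda_1)$, and that $\vartheta'<\pi/\ell$ whenever $\alpha,|\lambda|\le\lambda_1$.
\end{enumerate}
For small $\alpha_0,\alpha_1\in(0,\lambda_1)$, the function $\lambda\mapsto y(\ell;\alpha_0,\lambda)-\alpha_1$ has signs $-,+,-$ at $-\lambda_1,\lambda_1,\lambda_0$. It has a zero in $(-\lambda_1,\lambda_1)$ and another in $(\lambda_1,\lambda_0)$.

For the first zero, $\vartheta$ increases by less than $\pi$ on $[0,\ell]$. For the second, $\vartheta(0)<\pi/2$ and $\vartheta$ increases by less than $3\pi/2$. In both cases $\vartheta(\ell)<2\pi$, and then $y(\ell)>0$ forces $\vartheta(\ell)<\pi$. Since $\vartheta$ is increasing, both solutions are positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
The function $H(r)=e^{-\zeta r}-r$ decreases strictly to $-\infty$. Take $r_1$ large, and define $r_0>r_1$ by $H(r_1)-H(r_0)=\ell/\rho$. Let $y$ be either solution from Lemma \ref{bvp} with $\alpha_i=e^{-\zeta r_i}$.

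Put $k=\rho(G-1)/m^2$, a smooth function on $[0,\ell]$. Let $\mathsf s:[0,\ell]\to[0,1]$ be the increasing diffeomorphism whose derivative is proportional to $\exp(-\int_0^xk)$. For $t\le1$ define $\xi_t=\mathsf s^{-1}\big(\PP(B_1^1>0\,|\,\mathcal F_t)\big)$. It\^o's formula gives
\[
\md\xi=\tfrac12k(\xi)v^2\md t+v\,\md B^1,
\]
where $v$ is square integrable and is bounded on $[0,t]$ for each $t<1$.

Set $A=y(\xi)$ and $L=A-H(r_0)-\xi/\rho$. Then \eqref{foc} gives $u=(v/m)\sigma^\top$, and \eqref{ode} gives
\[
\drift(A)=\tfrac12(y''+ky')v^2=\frac{Gv^2}{2m^2}=\zeta\big[u\cdot Z^A-\tfrac{1+\zeta}2A|u|^2\big],\qquad
\drift(L)=\frac{v^2}{2m^2}=\tfrac12|u|^2 .
\]
These are the equations \eqref{sys} on $[0,1]$, where $r=0$ and $\theta=0$.

At time $1$ we have $(A,L)=(e^{-\zeta r_i},r_i)$ on the event that the new rate is $r_i$. On $[1,2]$ continue with $L_t=r_i(2-t)$, $A=e^{-\zeta L}$ and $Z=0$. By Lemma \ref{stab}(i) this is a bounded solution. Each $t\in[0,2)$ has a right neighbourhood on which $Z$ is bounded, so \eqref{verif} shows that the associated strategy is in equilibrium at every $t$.

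Finally, $\xi_{1/2}$ has full support in $[0,\ell]$, so the law of $(A_{1/2},L_{1/2})$ determines $y$. The two choices of $y$ give different solutions, and hence different equilibria.
\end{proof}

\section{Concluding Remarks}\label{sec6}

With bounded coefficients, the utility-variance problem for log returns has a unique exact equilibrium in uniformly elliptic Lipschitz factor models and in Lipschitz path-dependent models, whatever the correlation. Theorem \ref{two} shows that some restriction on the coefficients is needed for uniqueness. Two questions are not settled here. For coefficients that are only progressively measurable, we prove existence on a dense $G_\delta$ set and not in every market. We also do not treat unbounded coefficients, such as the Gaussian mean-return model without truncation.

\appendix
\section{The Energy, John--Nirenberg and Reverse H\"older Inequalities}

Parts (i) and (iii) below are standard; see \cite{Kaz}. Part (ii) follows from (i) with $k=2$.

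\begin{lemma}\label{bmo}
Let $g$ be a process with $\E_t\int_t^T|g|\,\md s\le\kappa$ for all $t$, and let $\tau$ be a stopping time.
\begin{enumerate}
\item[(i)] For integers $k\ge1$, $\E_\tau(\int_\tau^T|g|\,\md s)^k\le k!\,\kappa^{k-1}\E_\tau\int_\tau^T|g|\,\md s$. If $\kappa<1$, then $\E_\tau\exp\int_\tau^T|g|\,\md s\le(1-\kappa)^{-1}$.
\item[(ii)] The process $U_t=\E_t\int_t^Tg\,\md s$ satisfies $|U|\le\kappa$ and $\|Z^U\|_\bmo\le\sqrt2\,\kappa$.
\item[(iii)] If $z\in H_\bmo$, the stochastic exponential $\mathcal E$ of $\int z\cdot\md B$ is a martingale. There are $p>1$ and $C$, independent of $\tau$, such that $\E_\tau\sup_{s\ge\tau}(\mathcal E_s/\mathcal E_\tau)^p\le C$.
\end{enumerate}
\end{lemma}

\section{Technical Proofs for Sections \ref{sec3} and \ref{sec4}}\label{appB}

\subsection{Proof of Lemma \ref{expand}}
The process $\xi$ vanishes before $t$ and is constant after $t+\ve$. In between,
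\[
\md\xi=b\,\md s+\Delta\cdot\md B,\qquad b=(\theta-u)\cdot\Delta-\tfrac12|\Delta|^2 .
\]
The process $\Delta$ is bounded, and $|b|\le\iota|u|^2+C_\iota$ for every $\iota>0$. Lemma \ref{bmo}(i) and Cauchy--Schwarz give the exponential moments of $\xi$. H\"older's inequality then gives admissibility.

Choose $p\in(1,2)$ with $M_T\in L^p$. By the Doob and Burkholder--Davis--Gundy (BDG) inequalities, $\sup M$ and $(\int|Z^M|^2\md s)^{1/2}$ lie in $L^p$. Since $Z^M=e^{-\zeta R}(Z^A-\zeta Au)$,
\[
e^{-\zeta R}\varphi=M\big(b-\tfrac\zeta2|\Delta|^2\big)+Z^M\cdot\Delta .
\]
This process lies in $L^q$ for $1<q<p$, because $\int|u|^2\md s$ has all moments. On $[t,t+\ve]$,
\[
\md(Me^{-\zeta\xi})=-\zeta e^{-\zeta(R+\xi)}\varphi\,\md s+e^{-\zeta\xi}(Z^M-\zeta M\Delta)\cdot\md B .
\]
The stochastic integral is a martingale by the BDG and H\"older inequalities. The utility term of $J$ therefore changes by
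\[
-\zeta^{-1}e^{\zeta R_t}\E_t\big[M_{t+\ve}e^{-\zeta\xi_{t+\ve}}-M_t\big]=\E_t\int_t^{t+\ve}e^{-\zeta(R_s-R_t+\xi_s)}\varphi_s\,\md s .
\]

Next, $R_T-\E_tR_T=\int_t^T(u+Z^L)\cdot\md B$. Hence the variance changes by
\[
2\,\E_t\int_t^{t+\ve}\psi\,\md s+2\,\E_t\Big[\int_t^{t+\ve}(u+Z^L+\Delta)\cdot\md B\int_t^{t+\ve}b\,\md s\Big]+\Var_t\Big(\int_t^{t+\ve}b\,\md s\Big).
\]
We have $\E_t(\int_t^{t+\ve}b\,\md s)^2\le C\ve\,\E_t\int_t^{t+\ve}(1+|u|^2)\md s$. By Cauchy--Schwarz, the last two terms satisfy the stated remainder bound. \qed

\subsection{Proof of Proposition \ref{examples}}
(i) The required dependence on $X_s$ and the later increments follows from strong uniqueness. Let $t'<s$. For coefficients that are smooth in space, the Bismut--Elworthy--Li formula \citep{ElLi} shows that $x\mapsto\E[g(X_s)\,|\,X_{t'}=x]$ has Lipschitz constant at most $C\|g\|_\infty(s-t')^{-1/2}$. Here $C$ depends only on the dimensions, $T$, and the Lipschitz and ellipticity constants. Mollification extends this to Lipschitz coefficients and bounded continuous $g$. It is then a total variation bound on the transition laws, so it holds for bounded Borel $g$.

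Comparison with the ODE $\dot x=b(v,x)$ started from $X_t$ gives $\Var_t(X_{t'})\le C(t'-t)$, because $\nu$ is bounded. The two estimates prove the inequality in (F) when $t'-t\le(s-t)/2$. In the other case it follows from the trivial bound $\|g\|_\infty^2$ on the variance.

(ii) Let $\hat X=X(\hat B)$. On $[t,t']$, the difference $X-\hat X$ has bounded volatility, and its drift is bounded by a multiple of its running supremum. The BDG and Gronwall inequalities give $\E[\sup_{v\le t'}|X_v-\hat X_v|^4\,|\,\mathcal F_t]\le C(t'-t)^2$. After $t'$ the two equations are driven by the same noise. The usual Lipschitz estimate extends the bound to $\sup_{v\le T}$, and (P) follows. \qed

\subsection{Proof of Lemma \ref{gen}}
For $w\in\mR^d$, let $\pi$ and $\pi'$ minimize $|\sigma^\top\pi-w|$ and $|\sigma'^\top\pi'-w|$ over $K$. Then $|\pi|\le C\jb w$. Adding the two variational inequalities gives
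\[
|\sigma'^\top(\pi'-\pi)|^2\le\big((\sigma\sigma^\top-\sigma'\sigma'^\top)\pi-(\sigma-\sigma')w\big)\cdot(\pi'-\pi).
\]
Hence $|\mathcal P_{\sigma'^\top K}w-\mathcal P_{\sigma^\top K}w|\le C\jb w|\delta\sigma|$. Projections are $1$-Lipschitz, and $A\theta/m$ and $1/m$ are bounded and Lipschitz on $\mathcal Q\times\mathcal D_t^N$. Changing first $(c,y)$ and then $z^1$ proves \eqref{du}. Also $|u|\le C\jb z$, which bounds $f(t,c,y,0)$.

The function $f$ is a polynomial of degree two in $(u,z)$, with coefficients that are bounded and Lipschitz in $(c,y)$. Each term of degree two contains a factor $u$. Put $\varrho=|\delta c|+|\delta y|$. Changing first the coefficients and then $(u,z)$ gives
\[
|\delta f|\le C\big(\jb z^2\varrho+(\jb z+|\delta u|)(|\delta u|+|\delta z|)\big).
\]
Insert \eqref{du} and use $\varrho\le C$ to obtain \eqref{df}. \qed

\end{document}
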